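# Smooth Monotone Elliptic Problems on Which Newton's Method Is Only Linearly Convergent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider Newton's method for the Dirichlet problem $-\operatorname{div}\mathcal A(\nabla u)=f$ on a square or a cube, where $|D\mathcal A-I|\le\varepsilon$ and $\varepsilon$ is small. For every nonzero $C^3$ initial guess, we construct a $C^\infty$, uniformly convex problem of this kind, with solution zero, whose Newton iterates converge in $H_0^1$ but not superlinearly. The worst asymptotic rate for smooth data is $\exp(-\Theta(1/\varepsilon))$. For linear finite elements on quasi-uniform meshes, with the Newton systems solved exactly or to relative accuracy $h^2$, the worst-case number of steps needed to reach the error $h$ is of exact order $\varepsilon\log(1/h)$ as $h\to0$. Neither the equation nor the function interpolated by the initial guess depends on $h$.

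## 1. Introduction

Newton's method, with a Schwarz preconditioned solver for the linearized problems, is a standard tool for nonlinear elliptic equations. For strongly monotone problems, Cai and Dryja [4] obtained two mesh independent results. A Richardson iteration, with a Schwarz preconditioner built from the Poisson operator, converges linearly. The Newton-Krylov-Schwarz method converges locally, and does so quadratically if the inner iterations are accurate enough. The second result assumes that the Jacobian is Lipschitz continuous in the energy norm. Lipschitz hypotheses also underlie the mesh independence principle [1, 15] and the recent work [3], where the quadratic phase is shown to begin after a mesh independent number of steps, with an application to semilinear equations.

For equations that are nonlinear in the gradient, the energy norm hypothesis is not available uniformly in $h$, because a superposition operator that is Fréchet differentiable in $L^2$ is affine [2]. Without it, damped Newton methods for convex problems are known to converge globally [8]. The closest result to ours is that of Egger, Engertsberger and Radu [6], who prove a mesh independent linear rate, and quadratic convergence in a ball that depends on the mesh. One might hope that this gap comes only from the choice of norm, and that for a fixed smooth problem and a fixed smooth initial guess, a convergent Newton sequence eventually becomes quadratic. About $\log\log(1/h)$ steps would then suffice to reach the error $h$.

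In this paper, we show that this is false, even for equations arbitrarily close to Laplace's. If $|D\mathcal A-I|\le\varepsilon$, the error is $O(\exp(-ck/\varepsilon))$ after $k$ steps (Theorem 1). For suitable smooth problems, and an open set of initial guesses, it is bounded below by a multiple of $\exp(-Ck/\varepsilon)$. This holds for all $k$ in $H^1_0$, and for $k\le c\,\varepsilon\log(1/h)$ on a mesh (Theorem 2). Thus smoothness of the data cannot replace the Lipschitz hypothesis in [4]. We know of no earlier example of this kind.

The flux in our examples is specially constructed, and its higher derivatives are large, although independent of $k$ and $h$. The initial error can be arbitrarily small in energy, but we do not make it small in $W^{1,\infty}$ for a fixed flux. The mechanism goes back to Meyers [10]: a small anisotropy of the coefficients, repeated over many scales, changes the gradient of a solution by a large factor. We arrange that each Newton step creates such a coefficient for the next step, in a much smaller ball.

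Let $\Omega=(-1,1)^d$, $d=2,3$, and $\|u\|_a=\|\nabla u\|_2$. For $0<h\le1/2$, let $V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on a shape regular, quasi-uniform family of triangulations, with nodal interpolant $I_h$. We also admit $h=0$, in which case $V_h=H_0^1(\Omega)$ and $I_h$ is the identity. The problem is to find $u^*\in V_h$ with
$$(\mathcal A(\nabla u^*),\nabla v)=(f,v)\qquad\forall v\in V_h. \tag{1}$$
We assume that

(A1) $\mathcal A\in C^2(\mathbb R^d;\mathbb R^d)$ has bounded second derivatives;

(A2) $|D\mathcal A(p)-I|\le\varepsilon\le1/8$ for all $p$, in the spectral norm.

**Algorithm 1 (Inexact Newton).** Given $u_k\in V_h$, let $s_k\in V_h$ solve
$$(D\mathcal A(\nabla u_k)\nabla s_k,\nabla v)=(f,v)-(\mathcal A(\nabla u_k),\nabla v)\qquad\forall v\in V_h,$$
and take any $u_{k+1}\in V_h$ with $\|u_{k+1}-u_k-s_k\|_a\le h^2\|s_k\|_a$.

This includes the exact Newton method. For symmetric $D\mathcal A$, it also includes the Newton-Krylov-Schwarz method with a sufficiently large multiple of $\log(1/h)$ inner steps and an optimal two-level preconditioner [13].

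Let $P_h$ be the orthogonal projection of $L^2(\Omega)^d$ onto $\nabla V_h$, let $P=P_0$, and let $Q=\nabla\Delta^{-1}\operatorname{div}$ be the corresponding projection on $\mathbb R^d$. Vector fields are extended by zero. A *harmonic field* is the gradient of a harmonic function. We write $[F]$ for the Hölder seminorm of exponent $1/2$, and $B_r=B(0,r)$. Until further notice, $c$ and $C$ depend only on $d$ and the mesh family. The following two lemmas contain the linear theory that we need.

**Lemma 1.** *Let $h\ge0$ and $x_0\in\Omega$.*

*(a) $\|P_hF\|_q\le C_*q\|F\|_q$ for $2\le q<\infty$, with $C_*$ independent of $h$ and $q$.*

*(b) If $F=0$ in $B(x_0,R)$, then $|P_hF|\le CR^{-d/2}\|F\|_2$ in $B(x_0,R/2)\cap\Omega$. If also $B(x_0,R)\subset\Omega$, then $PF$ is a harmonic field in this ball, and*
$$|(P_h-P)F|\le C(h/R)^{1/2}R^{-d/2}\|F\|_2\quad\text{in }B(x_0,R/2).$$

*(c) If $F$ is supported in $B(x_0,R)\subset\Omega$ and $\|F\|_\infty+R^{1/2}[F]\le1$, then*
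$$\|PF\|_\infty+R^{1/2}[PF]\le C,\qquad \|(P_h-P)F\|_\infty\le C(h/R)^{1/2}.$$

*The assertions about $P$ also hold for $Q$ on $\mathbb R^d$.*

*Proof.* Write $PF=\nabla w$. Extend $w$ by odd reflections in the faces of $\Omega$, and extend $F$ with the parities of $\nabla w$. Then $\Delta w=\operatorname{div}F$ on a torus, so $P$ is a matrix of second order Riesz transforms. These have norm $O(q)$ in $L^q$ [12] and are bounded in the seminorm $[\cdot]$ by the Schauder estimates [7]. In (b), the extension of $F$ vanishes in $B(x_0,R)$. The mean value property then bounds $|\nabla w|+R|D^2w|$ by $CR^{-d/2}\|F\|_2$ in $B(x_0,7R/8)$. In (c), averaging over balls of radius $R$ gives $\|PF\|_\infty\le R^{1/2}[PF]+CR^{-d/2}\|F\|_2$. The same arguments apply to $Q$.

For $h>0$ we have $P_hF=\nabla w_h$, where $w_h$ is the Ritz projection of $w$. On convex polytopes with quasi-uniform meshes, $|\nabla w_h|$ is bounded almost everywhere by $C$ times the Hardy-Littlewood maximal function of $\nabla w$ [5, Theorem 3.1]. This gives (a). It gives the first bound in (b), since averages over balls of radius at least $R/4$ are at most $CR^{-d/2}\|F\|_2$. Applied to $w-I_hw$, it gives (c).

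The second bound in (b) follows from the first if $R\le Ch$. Otherwise we use the interior estimate of [11], see also [5, Proposition 2.1]. For $\omega=B(x,R/4)$ and all $\chi\in V_h$, it states that
$$|\nabla(w-w_h)(x)|\le C\big(\|\nabla(w-\chi)\|_{L^\infty(\omega)}+R^{-1}\|w-\chi\|_{L^\infty(\omega)}+R^{-1-d/2}\|w-w_h\|_{L^2(\omega)}\big).$$
Let $\chi$ interpolate $w$ near $\omega$, and use the duality estimate $\|w-w_h\|_2\le Ch\|F\|_2$. ∎

For $x\in\Omega$, let $A_j=\{y\in\Omega:2^j\le|y-x|<2^{j+1}\}$. We use a norm of Herz type [9],
$$\|F\|_{[x]}=\sum_{j\in\mathbb Z}2^{-jd/2}\|F\|_{L^2(A_j)}.$$
For a set $E$, we put $\|E\|_{[x]}=\|1_E\|_{[x]}$. Each annulus contributes at most $C$ to this number.

**Lemma 2.** *(a) $P_hF=X+X'$ with $\|X\|_{[x]}+\|X'\|_\infty\le C\|F\|_{[x]}$.*

*(b) Let $F=0$ in $B(x,R)\subset\Omega$. Then $\|F\|_{[x]}\le CR^{-d/2}\|F\|_2$. Moreover, $|P_hF|\le C\|F\|_{[x]}$ in $B(x,R/2)$, and $\|F\|_{[x']}\le C\|F\|_{[x]}$ for $x'$ in that ball.*

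*Proof.* On $A_j$, set $X=P_h(F1_{A_{j-1}\cup A_j\cup A_{j+1}})$. The bound for $X$ holds because $P_h$ has norm at most one in $L^2$. If $|i-j|\ge2$, the distance between $A_i$ and $A_j$ is at least $2^{i-1}$. Lemma 1(b) then gives $|P_h(F1_{A_i})|\le C2^{-id/2}\|F\|_{L^2(A_i)}$ on $A_j$, and summation bounds $X'$.

In (b), the first claim follows by summing a geometric series. For the second, apply Lemma 1(b) to each $F1_{A_i}$ with radius $\max(R,2^i)$. The third holds because the distances to $x$ and $x'$ are comparable on the support of $F$. ∎

## 2. A Simple Upper Bound

In this section, we bound the error for all problems satisfying (A1-2). The Newton remainder is quadratic only at the price of halving the Lebesgue exponent; this is the norm gap familiar from [14]. The perturbation argument of [10] gives a contraction up to an exponent of order $1/\varepsilon$, and we combine the two facts.

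Let $e_k=u_k-u^*$ and $z=\nabla(e_k+s_k)$. By (1),
$$z=P_h\big(\mathcal R_k+(I-D\mathcal A(\nabla u_k))z\big), \tag{2}$$
where $\mathcal R_k=D\mathcal A(\nabla u_k)\nabla e_k-\mathcal A(\nabla u_k)+\mathcal A(\nabla u^*)$ satisfies
$$|\mathcal R_k|\le\min\{2\varepsilon|\nabla e_k|,\ \|D^2\mathcal A\|_\infty|\nabla e_k|^2\}.$$
In particular, $\|z\|_2\le3\varepsilon\|e_k\|_a$ and $\|s_k\|_a\le2\|e_k\|_a$. Hence Algorithm 1 converges from every initial guess, with
$$\|e_{k+1}\|_a\le(3\varepsilon+2h^2)\|e_k\|_a. \tag{3}$$

**Theorem 1.** *There are $\varepsilon_0,c>0$, depending only on $d$ and the mesh family, with the following property. Assume (A1-2) with $0<\varepsilon\le\varepsilon_0$, and let $\|f\|_\infty+\|\nabla u_0\|_\infty\le\Lambda$. Then*
$$\|u_k-u^*\|_a\le C_1\exp(-ck/\varepsilon)\qquad\text{for all }k\ge0,\quad 0\le h\le h_0 .$$
*Here $C_1$ and $h_0>0$ may also depend on $\mathcal A$, $\varepsilon$ and $\Lambda$.*

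*Proof.* Let $q=2^l$ be the largest power of two with $C_*q\varepsilon\le1/10$. We take $\varepsilon_0$ so small that $l\ge1$. Write $f=-\operatorname{div}\mathbf f$ with $\|\mathbf f\|_\infty\le\Lambda$. The field $\nabla u^*$ is the fixed point of $X\mapsto P_h(X-\mathcal A(X)+\mathbf f)$, which is a contraction in both $L^2$ and $L^q$. Hence $\|\nabla e_0\|_q\le C_1$. In the same way, (2) gives
$$\|z\|_p\le\tfrac{10}{9}C_*q\|\mathcal R_k\|_p,\qquad 2\le p\le q.$$
By the inverse inequality, $\|\nabla e_{k+1}-z\|_p\le Ch^{1/2}\|\nabla e_k\|_p$. For small $h$, the numbers $x_{j,k}=\|\nabla e_k\|_{2^j}$ therefore satisfy
$$x_{l,k+1}\le\tfrac12x_{l,k},\qquad x_{j,k+1}\le C_1x_{j+1,k}^2+Ch^{1/2}x_{j,k}\quad(1\le j<l).$$
Put $\theta_j=2^{-2^{l-j}}$, so that $\theta_j=\theta_{j+1}^2$, and require $Ch_0^{1/2}\le\theta_1/2$. Downward induction on $j$, enlarging $C_1$ each time, gives $x_{j,k}\le C_1\theta_j^k$. Finally, $\theta_1=2^{-q/2}$ and $q>1/(20C_*\varepsilon)$. ∎

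## 3. A Gradient Amplifier

In this section, we construct the building block of the lower bound. It is a potential whose Hessian is of size $1/N$ and varies over $N$ dyadic scales. If the gradient of an iterate passes through its support in a prescribed way, the gradient of the next iterate reaches a prescribed unit vector.

Fix a unit vector $\nu$. Let $S_0=\operatorname{diag}(1,-1)$ or $\operatorname{diag}(1,1,-2)$. Let $\mathcal S$ be a compact set of symmetric invertible matrices that contains no multiple of $I$ and contains every symmetric $S$ with $|S-S_0|\le1/2$. From now on, constants may depend on $\mathcal S$.

Let $2\mu$ be the least singular value occurring in $\mathcal S$. We call $G\in C^2(\bar B_1;\mathbb R^d)$ a *chart* if
$$G(0)=0,\qquad DG(0)\in\mathcal S,\qquad |D^2G|\le\mu .$$
A chart satisfies $\mu|y-\tilde y|\le|G(y)-G(\tilde y)|\le C|y-\tilde y|$. By the contraction principle, its range contains $B_\mu$.

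We first treat a single scale. Let $\Sigma=\{5/8\le|y|\le7/8\}$.

**Lemma 3.** *Let $S\in\mathcal S$, $1/2\le|w|\le2$, $\zeta\in\mathbb R^d$, and let $\Theta$ be symmetric with trace zero. There is a smooth $\varphi$, supported in $S\Sigma$, with $\|\varphi\|_{C^4}\le C(|\zeta|+|\Theta|)$, such that $Y=Q\big((D^2\varphi)(S\,\cdot)w\big)$ satisfies $Y(0)=\zeta$ and $DY(0)=\Theta$.*

*Proof.* Put $\phi(y)=\varphi(Sy)$, and let $\Gamma$ be the fundamental solution of $\Delta$. Then
$$Y=\nabla\Gamma*\pi(\partial)\phi,\qquad \pi(\xi)=(\xi\cdot S^{-1}\xi)(\xi\cdot S^{-1}w).$$
Since $Y$ is a harmonic field near $0$, the matrix $DY(0)$ is symmetric with trace zero.

Suppose that the linear map $\phi\mapsto(Y(0),DY(0))$ does not reach all pairs $(\zeta,\Theta)$. Then there is a nonzero harmonic polynomial $\ell$, of degree at most two and without constant term, such that $(\ell\pi)(\partial)\Gamma=0$ in $\Sigma$. By analyticity, this distribution is supported at the origin. Applying $\Delta$ to it shows that $|\xi|^2$ divides $\ell\pi$. But $|\xi|^2$ is prime in $\mathbb R[\xi]$. It divides neither $\ell$, nor the linear factor of $\pi$, nor $\xi\cdot S^{-1}\xi$, because $S$ is not a multiple of $I$. This contradiction proves surjectivity.

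Finitely many functions $\phi$ that are mapped to a basis for one pair $(S,w)$ are mapped to a basis for all nearby pairs. The uniform bound follows by compactness. ∎

Let $K\ge1$ and an integer $N\ge K$ be given. For $S\in\mathcal S$ and $|b|\le1/4$, define
$$z_j=b-\frac jN(\nu+b),\qquad w_j=\nu-z_j,\qquad 0\le j\le N .$$
Thus $z_j$ moves from $b$ to $-\nu$, and $3/4\le|w_j|\le2$. Apply Lemma 3 with $w=w_j$ to obtain $\varphi_j$, taking
$$(\zeta,\Theta)=(z_{j+1}-z_j,\,0)\quad\text{for }j<N,\qquad(\zeta,\Theta)=(0,\,-KS_0/N)\quad\text{for }j=N.$$
The amplifier is
$$\Psi(p)=\Psi_{S,b}(p)=\sum_{j=0}^N4^{-j}\varphi_j(2^jp).$$
Its terms have disjoint supports, contained in $S\bar B_{7/8}$. Hence
$$|\nabla\Psi|+|D^2\Psi|\le CK/N,\qquad|D^3\Psi|\le C2^N. \tag{4}$$

**Lemma 4.** *There are $K$ and $m$, depending only on $d$ and $\mathcal S$, such that the following holds for all large $N$. Let $G\in C^1(\bar B_1;\mathbb R^d)$ with $G(0)=0$, let $H$ be a harmonic field in $B_2$, and let $p\in\mathbb R^d$ and $\delta>0$. Assume that*
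$$|DG-S|,\quad|H-b|,\quad|p-\nu|,\quad\delta\ \le N^{-2}.$$
*Suppose that $F$ vanishes outside $B_1$, that $Z=H+QF$ belongs to $C^{1/2}(\bar B_1)$, and that*
$$F=D^2\Psi(G)(p+\delta G-Z)-\delta\nabla\Psi(G)\quad\text{in }B_1. \tag{5}$$
*Then:*

*(a) $|Z|\le2$ in $B_1$, and $F=\sum_{j=0}^NF_j$, where $F_j$ is supported in $B_{2^{-j}}$ and $\|F_j\|_\infty+2^{-j/2}[F_j]\le CK/N$;*

*(b) $|Z(y)\pm\nu|\ge1/N$ for $2^{m-N}\le|y|\le1$;*

*(c) there are a point $y'$, with $|y'|\le2^{-N}/8$, and a chart $G'$ such that*
$$-Z(y'+2^{-N}y/K)=\nu+G'(y)/N\qquad\text{for }|y|\le1 .$$

*Proof.* In this proof, constants are independent of $K$, and $N$ is large in terms of $K$. Let $\Sigma_j=\{2^{-j-1}\le|y|\le2^{-j}\}$ and
$$|X|_j=\sup_{\Sigma_j}|X|+2^{-j/2}[X]_{\Sigma_j}.$$
If $X$ is supported in the interior of $\Sigma_i$, then
$$|QX|_j\le C\omega_{ij}|X|_i,\qquad\omega_{ij}=\min(1,2^{j-i}), \tag{6}$$
$$|QX-QX(0)|_j\le C2^{(i-j)/2}|X|_i\qquad(j\ge i). \tag{7}$$
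For $j\le i-2$, (6) follows from Lemma 1(b) and interior estimates for harmonic functions. The other cases follow from Lemma 1(c), and in them the supremum may be taken over all of $B_{2^{-j}}$.

Let $F_j$ be the contribution of $\varphi_j$ to (5). Since $|G(y)-Sy|\le N^{-2}|y|$, it is supported in the interior of $\Sigma_j$. We compare it with
$$F_j^0(y)=D^2\varphi_j(2^jSy)w_j.$$
Put $\alpha_j=1/N$ for $j<N$ and $\alpha_N=K/N$. Since $\|\varphi_j\|_{C^4}\le C\alpha_j$, we have $|F_j^0|_j\le C\alpha_j$ and
$$\tau_j:=|F_j-F_j^0|_j\le C\alpha_j\big(N^{-2}+|Z-z_j|_j\big). \tag{8}$$
By construction, $z_j=b+\sum_{i<j}QF_i^0(0)$. Therefore
$$Z-z_j=(H-b)+\sum_{i<j}\big(QF_i^0-QF_i^0(0)\big)+\sum_{i\ge j}QF_i^0+\sum_iQ(F_i-F_i^0). \tag{9}$$
With $\beta_j=(1+K2^{j-N})/N$ and $T_j=\sum_i\omega_{ij}\tau_i$, the bounds (6) and (7) give
$$|Z-z_j|_j\le C(\beta_j+T_j).$$
Insert this in (8). Since $\sum_i\alpha_i\beta_i\le2/N$ for large $N$, we obtain
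$$T_j\le C/N+C'\sum_i\omega_{ij}\alpha_iT_i .$$
Let $\lambda=4C'$ and $T=\max_j\exp(-\lambda j/N)T_j$. Summing separately over $i<j$ and $i\ge j$, we find for large $N$ that
$$\sum_i\omega_{ij}\alpha_i\exp(\lambda(i-j)/N)\le\frac1\lambda+\frac{3K}N\le\frac1{2C'}.$$
Hence $T\le C/N+T/2$. We conclude that
$$T_j\le C/N,\qquad|Z-z_j|_j\le C\beta_j\qquad(0\le j\le N). \tag{10}$$
Using (9) with $j=N$ on the whole ball, we also obtain
$$|Z+\nu-QF_N^0|\le C/N\quad\text{in }B_{2^{-N}}. \tag{11}$$
Part (a) follows from (8), (10) and (11).

For (c), consider the following harmonic fields in $B_{1/2}$:
$$Y(\xi)=-\frac NK\,QF_N^0(2^{-N}\xi),\qquad\tilde Y(\xi)=-\frac NK\big(Z(2^{-N}\xi)+\nu\big).$$
We have $Y(0)=0$, $DY(0)=S_0$ and $|Y|\le C$, and (11) gives $|\tilde Y-Y|\le C/K$. Thus $|\tilde Y(0)|+|D\tilde Y(0)-S_0|\le C/K$, and $|D^2\tilde Y|\le C$ in $B_{1/4}$. For large $K$, the contraction principle gives a zero $\xi'$ of $\tilde Y$ with $|\xi'|\le C/K$. Put
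$$y'=2^{-N}\xi',\qquad G'(y)=K\tilde Y(\xi'+y/K).$$
The matrix $DG'(0)$ is symmetric and within $C/K$ of $S_0$, and $|D^2G'|\le C/K$. We fix $K$ so large that $|\xi'|\le1/8$ and $G'$ is a chart.

Finally, (10) shows that on $\Sigma_j$
$$|Z-\nu|\ge\tfrac34-CK/N,\qquad N|Z+\nu|\ge\tfrac34(N-j)-C-CK2^{j-N}.$$
The last expression is at least one when $N-j\ge m$, for a suitable $m=m(K)$. This proves (b). ∎

## 4. A Linearly Convergent Newton Iteration

In this section, we assemble a flux from amplifiers and exhibit a configuration that Algorithm 1 reproduces at a smaller scale. There are two obstacles. First, an amplifier works only if the local Hessian $S$ and the background field $b$ are known accurately. We therefore include one amplifier for each point of a fine net. Second, the nonlinearity also acts at places that we do not control. We show by Lemma 2 that their influence stays small.

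From now on, $K$ and $m$ are fixed, constants may depend on them, and $N$ is large. Put $t=2^{-N}$ and $\delta=t^2$. Choose pairs $(S_i,b_i)$, $1\le i\le n$, in $\mathcal S\times\bar B_{1/4}$ such that every pair in this set is within $N^{-3}$ of one of them. We can take $n\le CN^{27}$. With $\Psi_i=\Psi_{S_i,b_i}$ and $p_i=(1+it/n)\nu$, define
$$\psi(p)=\delta^2\sum_{i=1}^n\Big[\Psi_i\Big(\frac{p-p_i}\delta\Big)+\Psi_i\Big(\frac{-p-p_i}\delta\Big)\Big],\qquad\mathcal A(p)=p+\nabla\psi(p),\qquad f=0.$$
The terms are supported in disjoint balls $B(\pm p_i,C\delta)\subset B(\pm\nu,2t)$. By (4),
$$|\nabla\psi|,\ |D^2\psi|\le\varepsilon_N:=C_2/N,\qquad|D^3\psi|\le C8^N. \tag{12}$$
The solution of (1) is $u^*=0$ for every $h$. Since $\psi$ is even, Algorithm 1 is invariant under a change of sign.

For $u\in V_h$, let $E(u)=\{x:\nabla u(x)\in\operatorname{supp}\psi\}$, and let $v$ be the result of an exact Newton step from $u$. The Newton equation says that
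$$\nabla v=P_hF,\qquad F=\Phi(\nabla u,\nabla v),\qquad\Phi(p,z)=D^2\psi(p)(p-z)-\nabla\psi(p).$$
In particular,
$$|F|\le\varepsilon_N(3+|P_hF|)\,1_{E(u)},\qquad\|F\|_2\le C. \tag{13}$$

Fix $M\ge1$ such that $\|B(x,2^{m+1}Kr)\setminus B(x,r)\|_{[x]}\le M/2$ for all $x$ and $r$. We measure discretization errors by
$$\|X\|_{h,B}=\|X\|_{L^\infty(B)}+h^{-1/4}\|X\|_{L^{4d}(B)}.$$
We say that $u\in V_h$ belongs to $\mathcal C(r,\eta)$ if there are a ball $B=B(x_0,r)\subset\Omega$ and a chart $G$ such that
$$\|\nabla u-g\|_{h,B}\le\eta,\qquad\|E(u)\setminus B\|_{[x_0]}\le M,\qquad\text{where }g(x)=\nu+\frac1NG\Big(\frac{x-x_0}r\Big).$$
For $h=0$ we always take $\eta=0$, and the first condition means that $\nabla u=g$ in $B$.

**Lemma 5.** *There is $C_3\ge1$ such that the following holds for all large $N$, uniformly in $h$ and $r$. Let $u\in\mathcal C(r,\eta)$ with $h^{1/4}\|u\|_a\le1$, and let $u^+$ be obtained from $u$ by a step of Algorithm 1. Put*
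$$r'=8^{-N}Nr/K,\qquad\eta'=C_3\big(8^N\eta+h^{1/4}(r')^{-2}\big).$$
*If $\eta'\le8^{-N}$, then $-u^+\in\mathcal C(r',\eta')$.*

*Proof.* *Step 1: the set $E=E(u)$.* Since $G$ is a chart, there are points $x_i\in B$ with $g(x_i)=p_i$, $1\le i\le n$. Together with the center $x_0$, they satisfy
$$|x_i-x_0|\le CNtr,\qquad|x_i-x_l|\ge4R\quad(i\ne l),\qquad R=cNtr/n.$$
Put $\rho=N\delta r$. Then $r'=2^{-N}\rho/K$, and $\rho/R\le Cnt$ is exponentially small in $N$. Since $|\nabla u-g|\le\eta\le t\delta$ in $B$, the set $E\cap B$ lies in the union of the balls $B(x_i,C\rho)$, $i\ge1$. Consequently, using Lemma 2(b),
$$R^{-d/2}|E\cap B|^{1/2}\le N^{-4},\qquad\|E\|_{[x_0]}\le M+1. \tag{14}$$

*Step 2: the background.* The norm $\|F\|_{[x_0]}$ is finite, because $F$ vanishes in $B(x_0,R)$. By (13), (14) and Lemma 2(a),
$$\|F\|_{[x_0]}\le\varepsilon_N\big(3(M+1)+C(M+2)\|F\|_{[x_0]}\big).$$
Hence $\|F\|_{[x_0]}\le C/N$. Split $F=F^{\rm in}+F^{\rm out}$, with $F^{\rm in}=F1_B$. By Lemma 2(b), both $P_hF^{\rm out}$ and $PF^{\rm out}$ are bounded by $C/N$ in $B(x_0,r/2)$. Now (13) gives $\|F^{\rm in}\|_2\le\varepsilon_N(4|E\cap B|^{1/2}+\|F^{\rm in}\|_2)$, and so
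$$R^{-d/2}\|F^{\rm in}\|_2\le N^{-4}. \tag{15}$$

Choose $i$ such that $(S_i,b_i)$ is within $N^{-3}$ of $(DG(0),PF^{\rm out}(x_0))$, and put
$$\hat B=B(x_i,\rho),\qquad G_i(y)=\big(g(x_i+\rho y)-p_i\big)/\delta .$$
Then $G_i(0)=0$, and $|DG_i-S_i|\le N^{-3}+CNt\le N^{-2}$ for $|y|\le C$. At a point $x_i+\rho y$ of $E\cap B(x_i,C\rho)$, we have $\nabla u\in p_i+\delta S_i\bar B_{7/8}$. This forces $|y|\le7/8+C(N^{-2}+t)<1$. Thus, if we write
$$F=F^1+F^2,\qquad F^1=F1_{\hat B},$$
then $F^2$ vanishes in $B(x_i,2R)$.

Apply Lemma 2(b) to the two parts $F^{\rm out}$ and $F^{\rm in}-F^1$ of $F^2$, using (15) for the second. Also note that the harmonic field $PF^{\rm out}$ has derivative at most $C/r$ in $B(x_0,r/4)$. We obtain
$$\|F^2\|_{[x]}\le C/N\quad(x\in\hat B),\qquad|PF^2-b_i|\le2N^{-3}\quad\text{in }B(x_i,2\rho). \tag{16}$$

*Step 3: the amplifier.* Define $\hat F$ and $Z$ by
$$\hat F=1_{\hat B}\,\Phi(g,Z),\qquad Z=P(F^2+\hat F).$$
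This equation for $\hat F$ is a contraction in $L^2$. Its unique solution satisfies $\|\hat F\|_2\le C\rho^{d/2}$. By the argument in Step 2, $\Phi(g,\cdot)$ vanishes in $B(x_i,2\rho)\setminus\hat B$. Hence the gradient field $Z$ solves
$$\operatorname{div}\big((I+D^2\psi(g))Z\big)=\operatorname{div}\Phi(g,0)\quad\text{in }B(x_i,2\rho).$$
Interior Schauder theory [7] gives $Z\in C^{1/2}$ on the closure of $\hat B$.

Write $Z=H+Q\hat F$, with $H=PF^2+(P-Q)\hat F$. The field $(P-Q)\hat F$ is harmonic in $\Omega$, with $L^2$ norm at most $C\rho^{d/2}$. It is therefore bounded by $C(\rho/r)^{d/2}$ in $B(x_i,2\rho)$. By (16), $|H-b_i|\le N^{-2}$ there.

All hypotheses of Lemma 4 now hold in the variable $y=(x-x_i)/\rho$, with $G_i$, $p_i$ and $\Psi_i$. Part (c) provides a chart $G'$ and a ball $B'=B(x',r')\subset\hat B$ in which
$$-Z(x)=\nu+\frac1NG'\Big(\frac{x-x'}{r'}\Big). \tag{17}$$

*Step 4: the discretization error.* Write
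$$\nabla u^+=P_hF^2+P\hat F+\vartheta,\qquad\vartheta=(P_h-P)\hat F+P_h(F^1-\hat F)+\nabla(u^+-v).$$
We claim that
$$\|\vartheta\|_\infty\le\eta',\qquad\|\nabla u^+-Z\|_{h,\hat B}\le\eta'. \tag{18}$$
If $h=0$, then $F^1=\hat F$ by uniqueness, and both fields vanish.

Let $h>0$, and put $\kappa=h^{1/2}(r')^{-2}$. Lemma 1(c), applied to each term in Lemma 4(a), gives $\|(P_h-P)\hat F\|_\infty\le C\kappa$. Lemma 1(b) gives $|(P_h-P)F^2|\le C\kappa$ in $\hat B$, since $r'\le R\le1$. Using (12) and $|Z|\le2$, we find in $\hat B$ that
$$|F^1-\hat F|\le\varepsilon_N|\nabla v-Z|+C8^N|\nabla u-g|,\qquad|\nabla v-Z|\le C\kappa+|P_h(F^1-\hat F)|.$$
Take $L^{4d}$ norms and absorb the last term by Lemma 1(a). This yields
$$\|F^1-\hat F\|_{4d}\le C(\kappa+8^Nh^{1/4}\eta).$$
Piecewise constant fields satisfy $\|X\|_\infty\le Ch^{-1/4}\|X\|_{4d}$. Therefore
$$\|P_h(F^1-\hat F)\|_{h,\Omega}\le C(h^{-1/4}\kappa+8^N\eta).$$
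Inverse inequalities also give $\|\nabla(u^+-v)\|_{h,\Omega}\le Ch^{2-d/2}\|u\|_a\le Ch^{1/4}$. Since $\nabla u^+-Z=\vartheta+(P_h-P)F^2$, these bounds prove (18) for a suitable $C_3$.

*Step 5: the set $E^+=E(u^+)=E(-u^+)$.* We have $\eta'+2t<1/N$. By (18) and Lemma 4(b),
$$E^+\cap\hat B\subset B(x_i,2^{m-N}\rho)\subset B(x',2^{m+1}Kr').$$
The choice of $M$ gives $\|(E^+\cap\hat B)\setminus B'\|_{[x']}\le M/2$.

Outside $\hat B$, the $j$th term in Lemma 4(a) contributes at most $C2^{-jd/2}/N$ to $P\hat F$. This follows from Lemma 1(c) for $j=0$ and from Lemma 1(b) for $j\ge1$. Thus $|P\hat F+\vartheta|\le C/N$ outside $\hat B$. By (16) and Lemma 2(a),
$$P_hF^2=X+X',\qquad\|X\|_{[x']}+\|X'\|_\infty\le C/N.$$
Since $|\nabla u^+|\ge3/4$ on $E^+$, we must have $|X|\ge1/2$ on $E^+\setminus\hat B$. Hence $\|E^+\setminus\hat B\|_{[x']}\le C/N\le M/2$. Together with (17) and (18), this proves the lemma. ∎

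It remains to start the induction. Let $C^3_D$ denote the functions in $C^3(\bar\Omega)$ that vanish on $\partial\Omega$.

**Lemma 6.** *For every nonzero $U\in C^3_D$ there is $x_*\in\Omega$ with the following properties. The matrix $D^2U(x_*)$ is invertible and not a multiple of $I$. The vectors $\pm\nabla U(x_*)$ are nonzero regular values of $\nabla U$, and are not attained on $\partial\Omega$.*

*Proof.* For all small $p$, the function $U(x)-p\cdot x$ has an interior extremum. The range of $\nabla U$ therefore has positive measure. By Sard's theorem, the open set $O=\{x\in\Omega:\det D^2U\ne0\}$ is not empty.

Suppose that $D^2U=\gamma(x)I$ throughout $O$. Then $\partial_i\gamma=\partial_j(\partial_i\partial_jU)=0$ for $j\ne i$, so $\gamma$ is a nonzero constant on each component of $O$. Such a component is closed in $\Omega$ and hence equals $\Omega$. This is impossible, since $U$ vanishes along an edge of $\Omega$.

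Thus $D^2U$ is invertible and not a multiple of $I$ on a nonempty open set. The image of this set under $\nabla U$ is open, while the values excluded in the lemma form a null set. ∎

We can now prove the main result.

**Theorem 2.** *Let $U\in C^3_D$, $U\ne0$. There are a neighborhood $\mathcal U$ of $U$ in $C^3_D$ and positive constants $c,C,\varepsilon_1$, depending only on $U$ and the mesh family, with the following property. For each $0<\varepsilon\le\varepsilon_1$, there are $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $|D^2\psi|\le\varepsilon$, and $c_1,h_1>0$, such that for*
$$\mathcal A(p)=p+\nabla\psi(p),\qquad f=0,\qquad u_0=I_h\tilde U,\qquad\tilde U\in\mathcal U,\qquad0\le h\le h_1,$$
*every sequence produced by Algorithm 1 satisfies*
$$\|u_k-u^*\|_a\ge c_1\exp(-Ck/\varepsilon),\qquad\|\nabla(u_k-u^*)\|_\infty\ge c .$$
*For $h=0$ this holds for all $k$. For $h>0$ it holds for $0\le k\le c\,\varepsilon\log(1/h)$, and for these $k$ we also have $\|u_k-u^*\|_a\ge h^{1/10}$.*

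*Proof.* Take $x_*$ from Lemma 6. Multiplying the iterates by $\gamma>0$ corresponds to replacing $\psi$ by $\gamma^2\psi(\cdot/\gamma)$, which preserves the bound on $D^2\psi$. We may therefore assume that $\nu=\nabla U(x_*)$ is a unit vector. Let $\mathcal S$ consist of the symmetric matrices with $|S-S_0|\le1/2$ and those in a small closed ball around $D^2U(x_*)$. Take the flux constructed above, with $N=\lceil C_2/\varepsilon\rceil$.

If $\mathcal U$ is small enough, the inverse function theorem gives the following, uniformly for $\tilde U\in\mathcal U$. The set $\mathcal Z=\{\nabla\tilde U=\pm\nu\}$ consists of a fixed number of points, separated from each other and from $\partial\Omega$, and
$$|\nabla\tilde U(x)\pm\nu|\ge c\operatorname{dist}(x,\mathcal Z)\qquad(x\in\Omega). \tag{19}$$
One of these points, $x_0$, satisfies $\nabla\tilde U(x_0)=\nu$ and $D^2\tilde U(x_0)\in\mathcal S$.

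Put $r_0=1/N$ and $G(y)=N(\nabla\tilde U(x_0+r_0y)-\nu)$. Since $|D^2G|\le C/N$, this is a chart. We have $\|\nabla(u_0-\tilde U)\|_\infty\le Ch$. For $h\le t$, (19) shows that $E(u_0)$ lies within distance $Ct$ of $\mathcal Z$. Hence $\|E(u_0)\setminus B(x_0,r_0)\|_{[x_0]}\le Ct^{d/2}\le M$, and
$$u_0\in\mathcal C(r_0,\eta_0),\qquad\eta_0=Ch^{3/4}.$$

Define $r_k$ and $\eta_k$ by the recursion in Lemma 5. Since $N\ge K$ and $2C_3\le8^N$, induction gives
$$r_k\ge8^{-Nk}r_0,\qquad\eta_k\le2C_3r_0^{-2}\,64^{Nk}h^{1/4}.$$
Let $k\le\log_2(1/h)/(48N)$, with no restriction if $h=0$. Then $\eta_k\le2C_3r_0^{-2}h^{1/8}\le8^{-N}$, provided that $h_1$ is small. By (3), we may also assume $h^{1/4}\|u_k\|_a\le1$. Lemma 5 and the sign symmetry now give
$$(-1)^ku_k\in\mathcal C(r_k,\eta_k)$$
for all these $k$. Thus $|\nabla u_k|\ge1/2$ on a ball of radius $r_k$, and
$$\|u_k\|_a\ge c\,r_k^{3/2}\ge c\,r_0^{3/2}\,2^{-9Nk/2}.$$
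For $h>0$, the right side is at least $c\,r_0^{3/2}h^{3/32}$, which exceeds $h^{1/10}$ when $h_1$ is small. ∎

Theorems 1 and 2 agree up to the constant in the exponent. The worst value of $\limsup_k\|u_k-u^*\|_a^{1/k}$ in $H^1_0$, over the data in Theorem 1, is $\exp(-\Theta(1/\varepsilon))$. If $k(h)$ is the number of steps needed to reach $\|u_k-u^*\|_a\le h$, the worst value of $\limsup_{h\to0}k(h)/\log(1/h)$ is $\Theta(\varepsilon)$. In view of (3), no estimate $\|e_{k+1}\|_a\le C\|e_k\|_a^{1+\alpha}$ with $\alpha>0$ and $C$ independent of $h$ can hold for the iterates in Theorem 2. We close with three remarks on these examples.

**Remark 1.** A small initial error in energy does not help. Suppose that $U$ has compact support in $\Omega$, and let $U_s(x)=sU(x/s)$, $0<s\le1$. By scaling, $I_hU_s\in\mathcal C(s/N,Ch^{3/4}/s)$ for $h\le st$. The proof then applies to $U_s$ with the same flux, with $c_1$ and $h_1$ depending on $s$. As $s\to0$, we have $\|U_s\|_a\to0$.

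**Remark 2.** Backtracking does not help either. Let $J(u)=\int_\Omega\frac12|\nabla u|^2+\psi(\nabla u)$. The Newton correction satisfies $-J'(u_k)s_k\ge(1-\varepsilon)\|s_k\|_a^2$, and so
$$J(u_k+s_k)-J(u_k)\le J'(u_k)s_k+\tfrac{1+\varepsilon}2\|s_k\|_a^2\le\tfrac13J'(u_k)s_k .$$
An Armijo rule with parameter at most $1/3$ therefore accepts every full exact Newton step.

**Remark 3.** The simpler algorithm of [4], with an exact Poisson solver and relaxation parameter one, solves the examples in two steps. It reads $\nabla u^{k+1}=-P_h\nabla\psi(\nabla u^k)$, with $u^0=I_h\tilde U$. By (19), the field $\nabla\psi(\nabla\tilde U)$ is supported in a fixed number of balls of radius $Ct$, and its Lipschitz constant is at most $C$. For $h\le t$, Lemma 1(c) bounds its image under $P_h$ by $Ct$. Replacing $\tilde U$ by $I_h\tilde U$ adds at most $Ch^{3/4}$, by Lemma 1(a) and the inverse inequality. For small $\varepsilon$, the gradient of $u^1$ thus avoids the support of $\psi$, and $u^2=0=u^*$.
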